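# A Direct Proof of the Error Bound for Sparse Sum-of-Squares Approximations to Robust Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper gives a short, self-contained proof of Jennawasin's error bound for sparse sum-of-squares approximations to robust semidefinite programs. The bound concerns strictly feasible programs with bounded level sets whose constraints are polynomial in a parameter ranging over a box. It states that, for all sufficiently fine divisions of the box, the error is at most a constant times the maximum radius of the subregions. The proof constructs the sums of squares by one induction along the graph defining the monomial bases, followed by one completion of a square. It needs no auxiliary optimization problem and gives explicit constants. A separate supplement shows that, under the same assumptions, the error is at most quadratic in the radius.**

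## I. Introduction

In a robust semidefinite program (robust SDP), a linear function is minimized under a linear matrix inequality that must hold for every value of an uncertain parameter. When the dependence on the parameter is polynomial, one can require a sum-of-squares (SOS) certificate of the inequality and obtain an ordinary SDP [10]. Jennawasin and Oishi [5] improve this approximation by dividing the parameter region while keeping the degrees fixed. Jennawasin [4] showed that small monomial bases, read off from a rectilinear Steiner arborescence, suffice for this purpose. The main theorem of [4] assumes strict feasibility and bounded level sets. For fine divisions of a box, it bounds the approximation error by a constant times the maximum radius of the division.

The proof in [4] passes through the matrix-dilation approach of Oishi [7]. It introduces a dilated SDP and imports the error bound of Oishi and Isaka [9, Theorem 11]. It then transfers that bound to constraints of the type introduced by Ben-Tal and Nemirovski [2], magnifying each subregion as in [8, Theorem 7]. Finally, two lemmas based on [5] convert solutions of the dilated SDP into SOS certificates. We know of no earlier proof that avoids this route. Low-degree certificates on subdivisions also appear in recent work of Ahmadi, Dash, Hua and Stellato [1], which concerns nonnegativity of scalar polynomials.

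Here the theorem of [4] is proved with the same assumptions and the same bases, using none of these results. On a box of radius $r$, a monomial differs from its value at the center by $O(r)$. We show that this elementary estimate has an SOS certificate in the sparse bases. Any point satisfying the constraint with a margin of order $r$ is therefore feasible for the approximate problem, and the theorem follows.

The ingredients have precedents. The use of an arborescence to build monomials one variable at a time comes from [9]. Our induction is a quantitative form of the classical argument that the bounded elements of a quadratic module form a ring [3], [6, Ch. 5]. Expansion about the center of a box, including its second-order accuracy, is familiar from interval analysis [11]. Gaining a margin by moving toward a strictly feasible point is standard in convex optimization. The contribution here is to carry out these steps inside the prescribed bases, which makes matrix dilation unnecessary.

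Section II sets up the problem. Section III states the theorem, and Section III-C contains its entire proof. Section III-D adds the quadratic bound and is not needed for that proof. Section IV evaluates the constants in an example, and Section V concludes.

For $\alpha\in\mathbb Z_+^p$ we write $\theta^\alpha=\theta_1^{\alpha_1}\cdots\theta_p^{\alpha_p}$ and $|\alpha|=\alpha_1+\dots+\alpha_p$. The symbols $\succeq$, $\|\cdot\|$, $I$ and $e_i$ denote the positive semidefinite order, the spectral norm, the identity matrix and the $i$th unit vector. A *box* is a product of $p$ compact intervals of positive length.

## II. Preliminaries

### A. Sum-of-squares polynomial matrices

Let $u(\theta)$ be a vector of monomials. A symmetric polynomial matrix is an *SOS with respect to $u$* if it equals $T(\theta)^{\mathrm T}T(\theta)$ for a matrix $T$, with any number of rows, whose entries lie in the linear span of the monomials in $u$. Equivalently, it equals $(u\otimes I)^{\mathrm T}Z(u\otimes I)$ for some $Z\succeq O$. Such matrices form a convex cone.

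### B. A robust SDP and its SOS approximation

Let $\Theta\subset\mathbb R^p$ be a box, and consider the problem

$$
\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad F(x,\theta)=\sum_{\alpha\in S}F_\alpha(x)\theta^\alpha\succeq O\quad\forall\theta\in\Theta. \tag{1}
$$

The support $S\subset\mathbb Z_+^p$ is finite, and each $F_\alpha(x)$ is a symmetric $m\times m$ matrix affine in $x\in\mathbb R^n$. The optimal value is denoted by $v_{\rm opt}$.

A *division* $\Delta$ is a finite family of boxes with disjoint interiors and union $\Theta$. Its *maximum radius* $\overline{\rm rad}\,\Delta$ is half the greatest side length of these boxes. For $B=\prod_i[a_i,b_i]\in\Delta$, put $g_i^B=(\theta_i-a_i)(b_i-\theta_i)$.

Given monomial bases $u_0,\dots,u_p$, the approximate problem $P(\Delta)$ minimizes $c^{\mathrm T}x$ over those $x$ that admit, for every $B\in\Delta$, a representation

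$$
F(x,\theta)=S_0^B(\theta)+\sum_{i=1}^p g_i^B(\theta)S_i^B(\theta), \tag{2}
$$

where $S_i^B$ is an SOS with respect to $u_i$ for $i=0,\dots,p$. The right-hand side is positive semidefinite on $B$, so $\inf P(\Delta)\ge v_{\rm opt}$.

## III. The Direct Approach

### A. The reduced-size approximate problem

Let $V\subset\mathbb Z_+^p$ be the vertex set of a *rectilinear Steiner arborescence* for $S$. This is a finite directed tree, rooted at the origin, whose vertices include $S$ and whose arcs have the form $(\alpha,\alpha+e_i)$. Thus every nonzero $\beta\in V$ equals $\alpha+e_i$ for some $\alpha\in V$ and some $i$. The bases of [4] are

$$
u_1=\dots=u_p=(\theta^\alpha)_{\alpha\in V},\qquad u_0=(\theta^\alpha,\theta_1\theta^\alpha,\dots,\theta_p\theta^\alpha)_{\alpha\in V}, \tag{3}
$$

with repetitions removed. Let $U$ be the span of the monomials in $u_1$, and $U_0$ the span of those in $u_0$. Then $1\in U\subset U_0$ and $\theta_iU\subset U_0$.

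### B. An upper bound on the approximation error

*Assumption 1:*

(a) Some $x^0\in\mathbb R^n$ satisfies $F(x^0,\theta)\succ O$ for all $\theta\in\Theta$.

(b) For each $v\in\mathbb R$, the feasible points of (1) with $c^{\mathrm T}x\le v$ form a bounded set.

**Theorem 1** (Jennawasin [4])**:** Under Assumption 1 and with the bases (3), there are constants $C,C_1>0$, independent of $\Delta$, such that

$$
|\inf P(\Delta)-v_{\rm opt}|\le C\,\overline{\rm rad}\,\Delta
$$

for every division with $\overline{\rm rad}\,\Delta\le C_1$.

*Remark 1:* The proof uses (b) only to ensure that (1) has a minimizer. Its constants do not depend on the choice of arborescence.

### C. A proof of the main theorem

Fix $R\ge1$ with $\Theta\subset[-R,R]^p$, and put

$$
k_\alpha=(3R)^{|\alpha|},\qquad L(x)=\sum_{\alpha\in S\setminus\{0\}}k_\alpha\|F_\alpha(x)\|.
$$

Let $r=\overline{\rm rad}\,\Delta$, so that $0<r\le R$. Take $B\in\Delta$, with center $z$ and half side lengths $r_i\le r$, and put

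$$
t_i=\theta_i-z_i,\qquad \delta_\alpha=\theta^\alpha-z^\alpha\in U\quad(\alpha\in V).
$$

Then $g_i^B=r_i^2-t_i^2$.

For symmetric polynomial matrices of equal size, scalars included, write $X\succeq_BY$ or $Y\preceq_BX$ if $X-Y$ has the form of the right-hand side of (2). Such inequalities can be added, chained and multiplied by nonnegative constants, and they include the usual inequalities between constant matrices. A scalar one can also be multiplied by a constant matrix $N\succeq O$, since $f^2N=(fN^{1/2})^2$. Finally,

$$
t_i^2f^2\preceq_B r^2f^2\qquad(f\in U), \tag{4}
$$

because the difference is $(r^2-r_i^2)f^2+g_i^Bf^2$.

**Lemma 1:** For every $\alpha\in V$, we have $\delta_\alpha^2\preceq_B k_\alpha^2r^2$.

*Proof:* We use induction along the tree, starting from $\delta_0=0$. Suppose that the claim holds for $\alpha\in V$, and let $\beta=\alpha+e_i\in V$. Then

$$
\delta_\beta=t_i\delta_\alpha+z_i\delta_\alpha+t_iz^\alpha, \tag{5}
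$$

and all three terms lie in $U_0$. Apply in turn the identity
$$3(f^2+g^2+h^2)-(f+g+h)^2=(f-g)^2+(g-h)^2+(h-f)^2,$$
the rule (4) together with $r\le R$ and $z\in[-R,R]^p$, and the induction hypothesis. This gives

$$
\begin{aligned}
\delta_\beta^2&\preceq_B3\,(t_i^2\delta_\alpha^2+z_i^2\delta_\alpha^2+t_i^2z^{2\alpha})\\
&\preceq_B6R^2\delta_\alpha^2+3R^{2|\alpha|}r^2\\
&\preceq_B9R^2k_\alpha^2r^2=k_\beta^2r^2.\qquad\blacksquare
\end{aligned}
$$

**Lemma 2:** For every $x\in\mathbb R^n$, we have $F(x,\theta)\succeq_BF(x,z)-L(x)rI$.

*Proof:* Let $\alpha\in S$ and $a=k_\alpha r$. For a constant symmetric matrix $N$ with $\|N\|\le1$, Lemma 1 gives

$$
2a(aI+\delta_\alpha N)=(\delta_\alpha I+aN)^2+(a^2-\delta_\alpha^2)I+a^2(I-N^2)\succeq_BO.
$$

By scaling, $\delta_\alpha F_\alpha(x)\succeq_B-k_\alpha r\|F_\alpha(x)\|I$. Sum over $\alpha\in S\setminus\{0\}$. The left-hand sides add up to $F(x,\theta)-F(x,z)$. ∎

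*Proof of Theorem 1.* The feasible set of (1) is closed and nonempty, so (b) provides a minimizer $x^*$. By (a) and compactness, $F(x^0,\theta)\succeq\varepsilon I$ on $\Theta$ for some $\varepsilon>0$. Choose positive constants with

$$
\bar L\ge\max\{L(x^*),L(x^0)\},\qquad C_1=\varepsilon/\bar L,\qquad C\ge(c^{\mathrm T}x^0-v_{\rm opt})/C_1. \tag{6}
$$

For $r\le C_1$, set $\lambda=r/C_1$ and $x=(1-\lambda)x^*+\lambda x^0$. Then $F(x,\theta)\succeq\lambda\varepsilon I=\bar LrI$ on $\Theta$, and $L(x)\le\bar L$ by convexity of $L$. For each $B\in\Delta$, Lemma 2 yields

$$
F(x,\theta)\succeq_BF(x,z)-\bar LrI\succeq O.
$$

Hence $x$ is feasible for $P(\Delta)$, and

$$
0\le\inf P(\Delta)-v_{\rm opt}\le c^{\mathrm T}x-v_{\rm opt}=\lambda(c^{\mathrm T}x^0-v_{\rm opt})\le Cr.\qquad\blacksquare
$$

### D. A supplement: the quadratic bound

Keeping one more term of the expansion at $z$ improves the order of the bound in [4]. Let $w$ be the shortest side length of $\Theta$, and put $K=4p^2+1$.

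**Theorem 2:** Under Assumption 1, with the bases (3) and the constants (6),

$$
|\inf P(\Delta)-v_{\rm opt}|\le KC\,(\overline{\rm rad}\,\Delta)^2
$$

for every division with $\overline{\rm rad}\,\Delta\le\min\{w/(4p),\sqrt{C_1/K}\}$.

*Proof:* Take $x=(1-\lambda)x^*+\lambda x^0$ with $\lambda=Kr^2/C_1\le1$. Then $L(x)\le\bar L$, $c^{\mathrm T}x-v_{\rm opt}\le KCr^2$, and $F(x,\theta)\succeq K\bar Lr^2I$ on $\Theta$. Fix $B\in\Delta$, and let $A(\theta)$ be the first-order Taylor polynomial of $F(x,\cdot)$ at $z$. It suffices to prove

$$
F(x,\theta)\succeq_BA(\theta)-\bar Lr^2I\succeq_BO. \tag{7}
$$

*The first inequality.* Let $\rho_\alpha$ be the part of $\delta_\alpha$ of degree at least two in $t$, so that $F-A=\sum_{\alpha\in S\setminus\{0\}}\rho_\alpha F_\alpha(x)$. We have $\rho_0=0$, and (5) gives $\rho_\beta=t_i\delta_\alpha+z_i\rho_\alpha$. By (4) and Lemma 1,

$$
\pm2k_\alpha t_i\delta_\alpha\preceq_Bk_\alpha^2t_i^2+\delta_\alpha^2\preceq_B2k_\alpha^2r^2.
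$$

Since $(1+R)k_\alpha\le k_\beta$, induction gives $\pm\rho_\alpha\preceq_Bk_\alpha r^2$ for all $\alpha\in V$. With $a=k_\alpha r^2$ and $N$ symmetric of norm at most one, it follows that

$$
2(aI+\rho_\alpha N)=(a+\rho_\alpha)(I+N)+(a-\rho_\alpha)(I-N)\succeq_BO.
$$

Scaling and summing as in Lemma 2 proves the first inequality of (7).

*The second inequality.* Write $B=\prod_i[a_i,b_i]$. Since $4pr\le w$, at least one of $[a_i,a_i+2pr]$ and $[b_i-2pr,b_i]$ lies in the $i$th side of $\Theta$. So $B$ has a vertex $v_0$ whose edges, prolonged to length $2pr$, end at points $v_1,\dots,v_p\in\Theta$. The simplex with vertices $v_0,\dots,v_p$ contains $B$, because the edges of $B$ have length at most $2r$.

Each coordinate of $v_j-z$ has modulus at most $2pr$. For $|\alpha|\ge2$, Taylor's theorem therefore gives

$$
|\rho_\alpha(v_j)|\le\binom{|\alpha|}{2}R^{|\alpha|-2}(2pr)^2\le4p^2k_\alpha r^2,
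$$

while $\rho_\alpha=0$ for $|\alpha|\le1$. Hence $A(v_j)\succeq F(x,v_j)-4p^2\bar Lr^2I\succeq\bar Lr^2I$. In terms of the barycentric coordinates $\ell_0,\dots,\ell_p$ of the simplex,

$$
A(\theta)-\bar Lr^2I=\sum_{j=0}^p\ell_j(\theta)\,\bigl(A(v_j)-\bar Lr^2I\bigr).
$$

It remains to check that $\ell_j\succeq_B0$. Being affine, $\ell_j$ is the constant $\min_B\ell_j\ge0$ plus a nonnegative combination of the functions $r_i\pm t_i$. These satisfy $2r_i(r_i\pm t_i)=(r_i\pm t_i)^2+g_i^B\succeq_B0$. ∎

## IV. Example

One instance treated in [4] minimizes $x$ subject to

$$
x+5\theta_1^2\theta_2+5\theta_1\theta_2^2-9\theta_1\theta_2\ge0\qquad\forall\theta\in[0,1]^2.
$$

With $R=1$ we get $L(x)=27\cdot5+27\cdot5+9\cdot9=351$ for all $x$. We may take $x^0=x^*+\varepsilon$ with any $\varepsilon>0$, so (6) allows $C=351$ and an arbitrarily large $C_1$. The error is thus at most $351\,\overline{\rm rad}\,\Delta$ for every division and every arborescence for the support. The constants were chosen for a short proof and are conservative: the computation reported in [4] reaches the optimal value without dividing the region.

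## V. Conclusion

The error bound of [4] follows from a certified estimate for monomials on a small box. The arborescence supplies the induction for this estimate, and completing a square extends it to the matrix constraint. Under the same assumptions and with the same bases, a first-order expansion gives a quadratic bound for sufficiently fine divisions.

## References

[1] A. A. Ahmadi, S. Dash, Y. Hua, and B. Stellato, Disjunctive Sum of Squares, arXiv:2605.28674, 2026.

[2] A. Ben-Tal and A. Nemirovski, On Tractable Approximations of Uncertain Linear Matrix Inequalities Affected by Interval Uncertainty, *SIAM Journal on Optimization*, vol. 12, no. 3, pp. 811–833, 2002.

[3] R. Berr and T. Wörmann, Positive Polynomials on Compact Sets, *Manuscripta Mathematica*, vol. 104, pp. 135–143, 2001.

[4] T. Jennawasin, Exploiting Sparsity in the Sum-of-Squares Approximations to Robust Semidefinite Programs, in *Proceedings of the 2009 American Control Conference*, St. Louis, USA, June 2009.

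[5] T. Jennawasin and Y. Oishi, A Region-Dividing Technique for Constructing the Sum-of-Squares Approximations to Robust Semidefinite Programs, *IEEE Transactions on Automatic Control*, vol. 54, no. 5, 2009.

[6] M. Marshall, *Positive Polynomials and Sums of Squares*, American Mathematical Society, 2008.

[7] Y. Oishi, A Region-Dividing Approach to Robust Semidefinite Programming and Its Error Bound, in *Proceedings of the 2006 American Control Conference*, pp. 123–129. Also Technical Report METR 2006-10, University of Tokyo.

[8] Y. Oishi, Reduction of the Number of Constraints in the Matrix-Dilation Approach to Robust Semidefinite Programming, in *Proceedings of the 45th IEEE Conference on Decision and Control*, 2006, pp. 5790–5795.

[9] Y. Oishi and Y. Isaka, Exploiting Sparsity in the Matrix-Dilation Approach to Robust Semidefinite Programming, in *Proceedings of the 2007 American Control Conference*, pp. 6169–6176. Also Technical Report METR 2006-63, University of Tokyo.

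[10] C. W. Scherer and C. W. J. Hol, Matrix Sum-of-Squares Relaxations for Robust Semi-Definite Programs, *Mathematical Programming*, vol. 107, nos. 1–2, pp. 189–211, 2006.

[11] H. Ratschek and J. Rokne, *Computer Methods for the Range of Functions*, Ellis Horwood, 1984.
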